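# Rank-Based Anomaly Detection at Minimax Rates Without Smoothness of the Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Root, Saligrama and Chen train a rank-SVM on preference pairs extracted from nominal data. Their main theorem states that its decision regions converge to the minimum volume sets. We give a new rule for generating the pairs, keep this conclusion, and determine the rate of convergence. The rates require that, near the level of interest, the density orders points in the same way as some $\beta$-smooth function with non-vanishing gradient. The monotone link between the two is unknown and may be discontinuous. If its slope is bounded below, the regions converge in Hausdorff distance at the rate $(\log n/n)^{\beta/(2\beta+d)}$, as if the density itself were $\beta$-smooth. For links that behave like a power $\gamma$ we find the minimax rate, which changes form at $\gamma=1/2$. For the gap to the optimal ROC curve the minimax exponent is $\min\{\beta/(\beta+d-1),\,(3\beta+1)/(4\beta+2d)\}$. One ranker attains these rates without knowing $\beta$, the link or the false alarm level.

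## I. Introduction

An anomaly detector decides whether a new observation is compatible with a sample of nominal ones. We consider the point-wise problem, where the nominal sample is i.i.d. from an unknown density $f$ on $\mathbb R^d$ and no anomalies are seen in training. At false alarm level $\alpha$, the best acceptance region against uniformly distributed anomalies is the set of least volume with mass $1-\alpha$.

Qian, Root, Saligrama and Chen [1] estimate all of these sets with one ranker. They turn nearest neighbor scores [3] into preference pairs, train a rank-SVM, and threshold the rank of the test point. Their main theorem is asymptotic and has no rate. The sequel [2] states a root-$n$ deviation bound, but its derivation takes the ranker to order points exactly as $f$ does, so it leaves out the error studied here.

Known rates come from two kinds of methods. *Plug-in methods* assume that $f$ is $\beta$-Hölder. At a level where the gradient does not vanish they give error $(\log n/n)^{\beta/(2\beta+d)}$ [4], [5]; see [6] for recent minimax theory with conformal calibration. *Set-based methods* [7]–[10] assume instead that the boundary of one level set is regular. If that boundary is $\beta$-smooth and $f$ leaves the level like the $\gamma$-th power of the distance, the optimal exponent is $\beta/((2\gamma+1)\beta+d-1)$ [7]. For $\gamma=1$ this stays below $1/3$ however smooth the boundary is.

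Neither assumption describes what a ranker needs, which is a regular function with the same *ordering* as $f$. Unknown monotone links are familiar elsewhere. Rank correlation recovers a finite-dimensional index [11], [12], and [13] estimates a composite function itself. Fast rates for pairwise ranking [14] concern an average over levels, and [15] builds a scoring function by estimating minimum volume sets one at a time. We know of no earlier minimax rates for individual decision regions under a nonparametric smoothness assumption on the ordering alone.

In this paper we obtain such rates within the framework of [1]. The new ingredient is a test that certifies that two points lie on nearly the same level surface, without estimating the density at either point. The detector has the following properties.

- **Consistency:** It controls false alarms for every density, and is consistent at all levels for every density without flat regions.
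- **Statistical Performance:** It matches the plug-in rate on a class that contains discontinuous densities. It improves the set-based exponent for every $\gamma>1/2$. We prove corresponding lower bounds.
- **Adaptivity:** The same ranker serves every false alarm level, every link and a whole range of $\beta$.

Section II sets up the problem and Section III describes the algorithm. Section IV states the results and Section V concludes. Proofs are in the Appendix. The paper is theoretical and reports no experiments.

## II. Problem Setting and Motivation

Let $d\ge2$, $X=[0,1]^d$, and let $\mu$ be Lebesgue measure. We observe $x_1,\dots,x_{2n}$ i.i.d. from a law $P$ whose density $f$ vanishes outside $X$. Define

$$p(\eta)=P\{x:f(x)\le f(\eta)\},\qquad U_{1-\alpha}=\{x:p(x)\ge\alpha\}.$$

We say that $f$ has no flat regions if $\mu\{f=t\}=0$ for all $t>0$. Then $U_{1-\alpha}$ is the minimum volume set of mass $1-\alpha$.

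Fix $L>3$ and $1<\beta_0\le\beta_1$. Unless stated otherwise, positive constants $c,C$ depend only on $d,L,\beta_0,\beta_1$. For $\beta\in[\beta_0,\beta_1]$ put $k=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,L)$ be the functions on $\mathbb R^d$ whose partial derivatives of order at most $k$ are bounded by $L$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $L$.

**Definition.** A pair $(G,\varphi)$ is a *$\beta$-smooth ordering* of $f$ if:

1. $G\in\mathcal H(\beta,L)$, $\max G\ge3$, $\{G\ge-3\}\subset X$, and $|\nabla G|\ge1/L$ on the band $W=\{|G|\le3\}$.
2. The *link* $\varphi:[-3,3]\to[1/L,L]$ is strictly increasing, and $f=\varphi(G)$ on $W$.
3. $f\le\varphi(-3)$ on $\{G<-3\}$, and $\varphi(3)\le f\le L$ on $\{G>3\}$.

The number $3$ is a normalization, and the band may cover a narrow range of levels. The link need not be continuous, and no smoothness of $f$ is required outside the band. A $\beta$-Hölder density whose gradient does not vanish on a given positive level surface has a smooth ordering, for large $L$: take $G$ to be an affine function of $f$.

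Write $F(u)=P\{G<u\}$, and let $d_H$ denote Hausdorff distance.

**Lemma 1.** *Let $(G,\varphi)$ be a $\beta$-smooth ordering of $f$ and let $-2\le u<v\le2$. Then $p=F(G)$ on $\{|G|\le2\}$ and $U_{1-F(u)}=\{G\ge u\}$. Both $\mu\{u\le G\le v\}$ and $F(v)-F(u)$ lie between $c(v-u)$ and $C(v-u)$. Also $d_H(\{G\ge u\},\{G\ge v\})\le C(v-u)$.*

Indeed, each point of $\{|G|\le2\}$ is the center of a ball of fixed radius on which the derivative of $G$ in some signed coordinate direction lies in $[c,L]$. Boundedly many of these balls cover the set, and $G$ takes every value in $[-2,2]$. Integrating or moving along these directions gives the bounds. The two identities follow because $\varphi$ is strictly increasing.

Thus the detector has to find the level surfaces of $G$ and has no use for $\varphi$. This matters because $\varphi$ is hard to estimate. Two links that differ by a tent of height and width of order $n^{-1/3}$ cannot be reliably told apart, yet the surfaces can be located more accurately than that.

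The idea is as follows. Suppose two small neighborhoods are given coordinates in which the last coordinate equals $G$. Averages of $f$ over corresponding slabs then agree, *whatever the link is*. The slabs can be much thicker than the accuracy sought, so they hold many sample points. We search for coordinates that pass a version of this check.

## III. Rank-Based Anomaly Detection Algorithm

### A. Anomaly Detection Algorithm

The algorithm uses constants $\rho,M,M_1,K,\Lambda$, which are fixed in Appendix B in terms of $d,L,\beta_0,\beta_1$. Put

$$t_n=\frac{\log n}{n},\qquad h_0=\frac1{\log n},\qquad \ell=\lceil\beta_1\rceil .$$

*Anchors* are the points of the lattice $n^{-1}\mathbb Z^d$ that lie in $X$. The first two steps use only $x_1,\dots,x_n$.

#### 1) Pair Generation

*Coarse pairs.* Let $N(y)$ be the fraction of training points in the ball $B(y,h_0)$, divided by its volume. This is the neighborhood count of [3]. Let $N^-(z)$ and $N^+(z)$ be the minimum and maximum of $N$ over lattice points within $3h_0$ of $z$. Anchors $(z,z')$ form a *coarse pair* if

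$$N^-(z)>N^+(z')+2n^{-1/3}.$$

For each anchor $z$, let $e_z$ be a signed coordinate vector $e$ that maximizes $N(z+\rho e)$.

*Charts.* A *chart* at an anchor $z$ is a map

$$\Psi(\xi,v)=z+O\,(\xi,S(\xi,v)),\qquad (\xi,v)\in[-2h_0,2h_0]^{d-1}\times[-2h_0,2h_0].$$

Here $O$ is a signed permutation matrix, and $S$ is a polynomial of degree at most $\ell$ with coefficients in $n^{-1}\mathbb Z\cap[-M,M]$. We require $S(0)=0$, and $\partial_vS\ge1/M$ on the domain. For a box $Q$ in the domain, set

$$\hat f(\Psi,Q)=\frac1{n\mu(Q)}\sum_{i\le n:\ x_i\in\Psi(Q)}\frac1{\partial_vS(\Psi^{-1}(x_i))}.$$

By change of variables, its mean $\bar f(\Psi,Q)$ is the average of $f\circ\Psi$ over $Q$.

*Ties.* A *scale* is a pair $(h,w)$ of integer powers of two with $w\le h\le h_0$ and $h^{d-1}w\ge t_n$. Its noise level is

$$\varepsilon(h,w)=M_1\sqrt{t_n/(h^{d-1}w)}.$$

Divide $[-h,h]^{d-1}$ into $K^{d-1}$ equal cubes $I$, and $[-w,w]$ into $K$ equal intervals $J$. Let $\tau\in[1/n,h]$ be a power of two. Two anchors are *$(h,w,\tau)$-tied* if they have charts $\Psi,\Psi'$ such that, for all $I,I',J$,

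$$\begin{aligned}
\hat f(\Psi,I\times(J+\tau))-\hat f(\Psi',I'\times(J-\tau))&>2\varepsilon(h,w),\\
\hat f(\Psi',I'\times(J+\tau))-\hat f(\Psi,I\times(J-\tau))&>2\varepsilon(h,w).
\end{aligned}\tag{1}$$

In words, either neighborhood becomes significantly denser than the other after a small shift.

*Fine pairs.* Anchors $(z,z')$ form a *fine pair* if there are $s,s'\in[0,\rho]$, a triple $(h,w,\tau)$ and $b\in[\beta_0,\beta_1]$ such that $z-se_z$ and $z'+s'e_{z'}$ are $(h,w,\tau)$-tied anchors and

$$s+s'\ge\Lambda(\tau+h^b).\tag{2}$$

The smallest possible $b$ is the *grade* of the pair. It is the smoothness needed to justify preferring $z$ to $z'$.

#### 2) Learning-to-Rank

Start with the set $\mathcal P$ of all coarse pairs. It has no directed cycle, since $N$ strictly decreases along each pair. Go through the fine pairs in order of increasing grade, and add each to $\mathcal P$ unless it creates a directed cycle. Then solve the hard-margin rank-SVM in the Hilbert space $H$ of any Gaussian kernel:

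$$\min_{g\in H}\ \|g\|_H^2\quad\text{subject to}\quad g(z)-g(z')\ge1\ \text{ for all }(z,z')\in\mathcal P.\tag{3}$$

The problem is feasible because $\mathcal P$ is acyclic and $H$ interpolates arbitrary values on a finite set. For $x\in X$, we write $g(x)$ for the value of the solution at the anchor nearest to $x$.

*Remark.* The insertion rule is Tideman's ranked pairs rule [16]. Trusting weaker smoothness assumptions first is in the spirit of Lepski's method [17]. Our analysis uses only that $g$ respects $\mathcal P$.

#### 3) Prediction

Points outside $X$ are declared anomalous. For $\eta\in X$ we use the split conformal rank [18]:

$$r(\eta)=\frac{1+\#\{j\le n:\ g(x_{n+j})\le g(\eta)\}}{n+1},\qquad A_\alpha=\{\eta\in X:r(\eta)>\alpha\}.$$

---

**Algorithm 1: Anomaly Detection by Certified Ties**

1. **Input:** nominal data $x_1,\dots,x_{2n}$, bounds $L,\beta_0,\beta_1$, level $\alpha$, test point $\eta$.
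2. **Training Stage:** Generate the coarse and fine pairs, form $\mathcal P$, and solve (3). Sort $g(x_{n+1}),\dots,g(x_{2n})$.
3. **Testing Stage:** Declare $\eta$ anomalous if $\eta\notin A_\alpha$.

---

### B. Comparison With State-of-the-art Algorithms

#### 1) Rates

The table gives exponents of $1/n$, ignoring logarithms, for densities with a $\beta$-smooth ordering.

| Link | Loss | Earlier theory | This paper |
|---|---|---|---|
| affine | region | $\frac{\beta}{2\beta+d}$ [4], [5] | $\frac{\beta}{2\beta+d}$ |
| bi-Lipschitz | region | $\frac{\beta}{3\beta+d-1}$ [7] | $\frac{\beta}{2\beta+d}$ |
| power $\gamma>1/2$ | region | $\frac{\beta}{(2\gamma+1)\beta+d-1}$ [7] | $\frac{\beta}{2\beta+2\gamma+d-2}$ |
| slope bounded below, $\beta>d-1$ | excess mass (ROC gap) | $\frac{2\beta}{3\beta+d-1}$ [8] | $\frac{3\beta+1}{4\beta+2d}$ |

The gain is strict in the last three rows. It does not contradict the lower bounds of [7], [8], whose classes constrain a single boundary. We assume that neighboring boundaries fit together smoothly, and the gain comes from using all of them.

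**Toy Example:** Let $f$ have elliptical contours, with a link equal to an increasing affine function plus summable positive jumps at all rationals. Then $f$ is discontinuous on a dense family of surfaces, so the plug-in theory does not apply. For large $L$, our regions converge at the rate $t_n^{\beta_1/(2\beta_1+d)}$, whose exponent approaches $1/2$ as $\beta_1$ grows.

#### 2) Time Complexity

For fixed $d,L,\beta_1$ there are polynomially many anchors, charts and scales, and (3) is a convex program of polynomial size. Once $g$ is tabulated, a test needs one look-up and one binary search. The degree of the training cost is large, and we do not claim the practical efficiency of [1]. Our rates are proved for the pairs above, not for the $k$-NN pairs used there.

## IV. Analysis

We first recover the conclusion of [1]. We then prove a finite-sample bound for an arbitrary link and derive the minimax rates from it. No result of [1] is used.

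### A. Asymptotic Consistency

**Theorem 2.** *For every $f$, $n$ and $\alpha$, a new nominal point is declared anomalous with probability at most $\alpha$. If $f$ has no flat regions, then almost surely $r(\eta)\to p(\eta)$ for almost every $\eta\in X$, and $\mu(A_\alpha\triangle U_{1-\alpha})\to0$ for every $\alpha\in(0,1)$.*

### B. Finite-Sample Result

The accuracy at a level $u$ depends on how visibly the link changes under a shift. Say that a scale $(h,w)$ *resolves* $u$ if $h^\beta\ge1/n$ and, for each of its $K$ intervals $J$,

$$\frac1{|J|}\int_J\big[\varphi(u+v+h^\beta)-\varphi(u+v-h^\beta)\big]\,dv>4\varepsilon(h,w).\tag{4}$$

Let $\Delta_n(u)$ be the smallest $h^\beta$ among such scales, or $\infty$ if there is none.

**Theorem 3.** *There are $C,\kappa,n_0$, depending only on $d,L,\beta_0,\beta_1$, with the following property. Let $(G,\varphi)$ be a $\beta$-smooth ordering of $f$. Suppose that $n\ge n_0$ and that $\varphi$ increases by more than $4n^{-1/3}$ on every subinterval of length $\kappa$. Then with probability at least $1-1/n$, for all $|u|\le3/2$ and all $x,y\in X$,*

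$$G(y)\le u\le G(x)\ \text{ and }\ G(x)-G(y)\ge C\Delta_n(u)\quad\Longrightarrow\quad g(x)>g(y).$$

Every strictly increasing link satisfies the hypothesis for large $n$.

Let $F_n(v)=n^{-1}\#\{j\le n:G(x_{n+j})<v\}$ and $\zeta=n^{-1}+\sup_v|F_n(v)-F(v)|$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $E\zeta\le Cn^{-1/2}$.

**Corollary 4.** *Under the same hypotheses, the following holds with probability at least $1-2/n$, simultaneously for all $|u|\le1$ with $\Delta_n(u)\le(h_0/2)^\beta$. Put $\alpha=F(u)$ and $\delta=\Delta_n(u)+\zeta$. Then*

$$d_H(A_\alpha,U_{1-\alpha})+\mu(A_\alpha\triangle U_{1-\alpha})+\sup_{\eta:\,G(\eta)=u}|r(\eta)-p(\eta)|\le C\delta.$$

### C. Minimax Optimality

Let $\psi_\gamma(v)=\operatorname{sign}(v)|v|^\gamma$ for $\gamma>0$, and $\psi_0(v)=\operatorname{sign}(v)+v$. Let $\mathcal F_\alpha(\beta,\gamma)$ be the class of densities having a $\beta$-smooth ordering such that, for some $|u|\le1$,

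$$F(u)=\alpha\quad\text{and}\quad v\mapsto\varphi(v)-\psi_\gamma(v-u)/L\ \text{ is nondecreasing}.$$

This only bounds the steepness of the link from below. Define

$$\theta=\begin{cases}\dfrac{\beta}{(2\gamma+1)\beta+d-1},&0\le\gamma\le1/2,\\[2ex]\dfrac{\beta}{2\beta+2\gamma+d-2},&\gamma\ge1/2.\end{cases}$$

In the next two theorems $n$ is large and constants may also depend on $\alpha\in(0,1)$ and $\gamma$. The lower bounds require $L\ge L_0(d,\alpha,\gamma,\beta_1)$.

**Theorem 5.** *Algorithm 1 satisfies*

$$\sup_{f\in\mathcal F_\alpha(\beta,\gamma)}E\,d_H(A_\alpha,U_{1-\alpha})\le C\big(t_n^{\theta}+n^{-1/2}\big).$$

*For every set estimator, this supremum is at least $c\,t_n^\theta$ if $\gamma\ne1/2$, and at least $c\,n^{-\theta}$ if $\gamma=1/2$.*

*Remark.* The bounds match, including the logarithm, whenever $\gamma\neq1/2$ and $\theta\le1/2$. This covers every $\gamma>1/2$. For $\gamma=1$ the condition on the link does not involve $u$, and the rate $t_n^{\beta/(2\beta+d)}$ holds for regions and $p$-values uniformly over the levels $[F(-1),F(1)]$. The threshold $\gamma=1/2$ is the one known from locating a cusp [19]. Below it, the information about a boundary lies next to that boundary. Above it, the information is spread over neighboring level surfaces.

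Finally we evaluate the ranker through its ROC curve. Let $A$ be an upper level set of $g$ with $\mu(A)=\mu(U_{1-\alpha})$, breaking ties by the first coordinate. It has the same power against uniform anomalies as the optimal rule. Its extra false alarm rate is the *ROC gap*

$$\mathcal E_\alpha(g)=P(U_{1-\alpha})-P(A).$$

**Theorem 6.** *Let $\vartheta=\min\left\{\frac{\beta}{\beta+d-1},\frac{3\beta+1}{4\beta+2d}\right\}$. The ranker of Algorithm 1 satisfies*

$$\sup_{f\in\mathcal F_\alpha(\beta,1)}E\,\mathcal E_\alpha(g)\le C\,t_n^{\vartheta}.$$

*For every ranker computed from the sample, this supremum is at least $c\,n^{-\vartheta}$. If the link is also $L$-Lipschitz, Algorithm 1 achieves $C\,t_n^{2\beta/(2\beta+d)}$.*

## V. Conclusions

A rank-based detector can estimate minimum volume sets at rates set by the smoothness of the ordering and the steepness of the link, even when the density is discontinuous. This gives a statistical reason to learn all levels with one ranker, as proposed in [1], since neighboring levels carry information about each other. It remains open to remove the bound $L$ from the input, to close the logarithmic gaps at $\gamma=1/2$ and in Theorem 6, and to make the search over charts practical.

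## Appendix: Proofs of Theorems

The Vapnik–Chervonenkis inequality for balls shows that, for large $n$ and every $f$,

$$\sup_y|N(y)-EN(y)|\le n^{-1/3}\tag{5}$$

with probability at least $1-n^{-2}$. Here $EN(y)$ is the average of $f$ over $B(y,h_0)$.

### A. Proof of Theorem 2

Given the training half, the score of a new nominal point is exchangeable with $g(x_{n+1}),\dots,g(x_{2n})$. This gives the false alarm bound.

By Borel–Cantelli, almost surely (5) holds for all large $n$. At a Lebesgue point $x$ of $f$, both $N^-$ and $N^+$ at the nearest anchor then tend to $f(x)$, because the balls involved lie in $B(x,5h_0)$. Coarse pairs are never discarded. So for Lebesgue points $x,y\in X$ with $f(x)>f(y)$, eventually $g(x)>g(y)$.

Since $P\{f=f(\eta)\}=0$, dominated convergence gives $P\{x:g(x)\le g(\eta)\}\to p(\eta)$ at every Lebesgue point $\eta\in X$. By DKW and Borel–Cantelli, the difference between this probability and $r(\eta)$ tends to zero uniformly in $\eta$, almost surely.

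For $\alpha>0$, the set $\{p=\alpha\}$ is $P$-null and contained in $\{f>0\}$, hence $\mu$-null. Dominated convergence now gives the last claim. ∎

### B. Proof of Theorem 3

Throughout, $n\ge n_0$ with $n_0$ large. Put $c_0=1/(L\sqrt d)$. At each point of $W$, some signed coordinate derivative of $G$ is at least $c_0$.

Choose $\rho\in(0,1)$ so that, for every $\beta\in[\beta_0,\beta_1]$ and $G\in\mathcal H(\beta,L)$, the function $G$ varies by at most $1/10$ and $\nabla G$ by at most $c_0/8$ over distance $2\rho$. Set

$$\kappa=c_0\rho/16,\qquad K=4(2d-1)\ell^4.$$

We repeatedly use the following consequence of the definition. For $|v|\le3$,

$$f\le\varphi(v)\ \text{ on }\{G\le v\},\qquad f\ge\varphi(v)\ \text{ on }\{G\ge v\}.\tag{6}$$

**Lemma A1 (good charts exist).** *If $M$ is large enough, every anchor $z\in W$ has a chart such that, for all $h\le h_0$,*

$$|G(\Psi(\xi,v))-G(z)-v|\le C(h^\beta+1/n)\quad\text{on }[-2h,2h]^d.$$

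*Proof.* Choose $O$ so that its last column $e$ satisfies $\partial_eG(z)\ge c_0$. Let $T$ be the Taylor polynomial of $G$ at $z$ of degree $\lceil\beta\rceil-1$. By the implicit function theorem, the equation

$$T\big(z+O(\xi,S^*(\xi,v))\big)=G(z)+v$$

defines $S^*$ on a neighborhood of $0$ of fixed size. It satisfies $S^*(0)=0$ and $\partial_vS^*(0)\ge1/L$, and its derivatives up to order $\ell+1$ are bounded by a constant.

Let $S$ be the Taylor polynomial of $S^*$ of degree $\ell$, with coefficients rounded to $n^{-1}\mathbb Z$. Its coefficients are bounded, and $\partial_vS\ge1/(2L)$ on the chart domain. The two Taylor remainders are $O(h^\beta)$ and $O(h^{\ell+1})$, and rounding costs $O(1/n)$. ∎

This fixes $M$. Each $\hat f(\Psi,Q)$ is an average of $n$ independent terms in $[0,M/\mu(Q)]$ with mean at most $L$, hence with variance at most $LM/\mu(Q)$. The boxes in (1) have volume $(2/K)^dh^{d-1}w\ge(2/K)^dt_n$, and there are at most $n^C$ choices of chart and box. By Bernstein's inequality we can fix $M_1$ so that

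$$|\hat f(\Psi,Q)-\bar f(\Psi,Q)|\le\varepsilon(h,w)\tag{7}$$

for all of them with probability at least $1-n^{-2}$. From now on assume (5) and (7). The rest of the proof is deterministic.

**Lemma A2 (coarse information).**

*(a) Suppose $G(y)-G(y')\ge2\kappa$, $G(y)\ge-2.7$ and $G(y')\le2.7$. Then $N(a)>N(a')+2n^{-1/3}$ for all $a,a'$ within $3h_0$ of $y,y'$ respectively.*

*(b) If $z$ is an anchor with $|G(z)|\le2.5$, then $\partial_{e_z}G\ge c_0/4$ on $B(z,\rho)$.*

*Proof.* (a) The set $[G(y'),G(y)]\cap[-3,3]$ contains an interval $[v-\kappa/2,v+3\kappa/2]$. Hence $G\ge v+\kappa$ on $B(y,4h_0)$ and $G\le v$ on $B(y',4h_0)$. Apply (5), (6) and $\varphi(v+\kappa)-\varphi(v)>4n^{-1/3}$.

(b) Some signed coordinate vector $e^*$ has $G(z+\rho e^*)\ge G(z)+\frac78c_0\rho$. If $\partial_eG(z)<c_0/2$, then $G(z+\rho e)\le G(z)+\frac58c_0\rho$. The two values differ by at least $4\kappa$, so by (a) such an $e$ is not selected. Thus $\partial_{e_z}G(z)\ge c_0/2$, and the choice of $\rho$ gives the claim. ∎

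**Lemma A3 (ties are accurate).** *If anchors $z,z'$ with $|G(z)|,|G(z')|\le2.5$ are $(h,w,\tau)$-tied, then $|G(z)-G(z')|\le C_1(\tau+h^\beta)$ for a constant $C_1$.*

*Proof.* Let $\Psi,\Psi'$ be the charts in (1). Their images lie in $W$. On $[-h,h]^{2d-2}\times[-w,w]$ define

$$D(\xi,\xi',v)=G(\Psi(\xi,v))-G(\Psi'(\xi',v)).$$

Fix a cell $I\times I'\times J$. By (7) and the first line of (1), the function

$$f(\Psi(\xi,v+\tau))-f(\Psi'(\xi',v-\tau))$$

has positive average over the cell, so it is positive somewhere in the cell. At that point the same holds with $G$ in place of $f$, because $\varphi$ is increasing. As $G\circ\Psi$ and $G\circ\Psi'$ are $C$-Lipschitz, $D\ge-C\tau$ there. The second line of (1) gives a point of the same cell where $D\le C\tau$. By continuity, every cell contains a point where $|D|\le C\tau$.

Replace $G$ by its Taylor polynomials at $z$ and $z'$. This gives a polynomial $R$ of degree at most $\ell^2$ with $\|D-R\|_\infty\le Ch^\beta$. Rescale the domain to $[-1,1]^{2d-1}$, so that the cells have side $2/K$. Markov's inequality for polynomials bounds each partial derivative of $R$ by $\ell^4\|R\|_\infty$. Using the cell in which $|R|$ is largest,

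$$\|R\|_\infty\le C(\tau+h^\beta)+\frac{2(2d-1)\ell^4}{K}\|R\|_\infty=C(\tau+h^\beta)+\tfrac12\|R\|_\infty .$$

Since $D(0)=G(z)-G(z')$, the lemma follows. ∎

Fix $\Lambda=8C_1/c_0$. Let $\tilde G$ be $G$ truncated to $[-2,2]$.

**Lemma A4 (no wrong pairs).** *If $(z,z')$ is a coarse pair, or a fine pair of grade at most $\beta$, then $\tilde G(z)\ge\tilde G(z')$.*

*Proof.* Suppose not. Then $G(z)<G(z')$, $G(z)<2$ and $G(z')>-2$.

*Coarse pairs.* Choose $v\in[-2,2]$ between $G(z)$ and $G(z')$. There is a lattice point $a$ within $3h_0$ of $z$ with $B(a,h_0)\subset\{G\le v\}$. If $G(z)<-2.5$, take $a=z$. Otherwise take the lattice point nearest to $z-2h_0\nabla G(z)/|\nabla G(z)|$. On its ball,

$$G\le G(z)-(h_0-\sqrt d/n)/L+Ch_0^{\min(\beta,2)}\le G(z).$$

By (5) and (6), $N^-(z)\le\varphi(v)+n^{-1/3}$. Symmetrically, $N^+(z')\ge\varphi(v)-n^{-1/3}$. So the pair is not coarse.

*Fine pairs.* By (1) and (7), there are points $a,a'$ within $2\rho$ of $z,z'$ with $f(a)>f(a')$. If $G(z')-G(z)\ge1/5$, then $G(a)\le G(a')$, $G(a)<2.1$ and $G(a')>-2.1$. This contradicts (6).

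Hence $G(z')-G(z)<1/5$, and both values lie in $[-2.2,2.2]$. Lemmas A2(b) and A3 apply. Together with (2) and $h^b\ge h^\beta$, they give

$$G(z)-G(z')\ge\frac{c_0}4(s+s')-C_1(\tau+h^\beta)>0,$$

a contradiction. ∎

We now prove the theorem. Let $(h,w)$ attain $\Delta_n(u)=h^\beta$. Let $x,y$ be as in the statement, with nearest anchors $z,z'$. If $G(z)-G(z')\ge2\kappa$, then $(z,z')$ is a coarse pair by Lemma A2(a), and we are done.

Otherwise $G(z)-u$ and $u-G(z')$ both lie in $[-C/n,\,2\kappa+C/n]$. By Lemma A2(b), moving a distance $\rho$ along $e_z$ or $e_{z'}$ changes $G$ by at least $4\kappa$. So there are $s,s'\in[0,\rho]$ such that $z-se_z$ and $z'+s'e_{z'}$ are anchors at which $|G-u|\le C/n$.

By Lemma A1 and $h^\beta\ge1/n$, each of these two anchors has a chart with

$$|G(\Psi(\xi,v))-u-v|\le C_2h^\beta\quad\text{on }[-2h,2h]^d.$$

Let $\tau$ be the least power of two with $\tau\ge(C_2+1)h^\beta$. Then $1/n\le\tau\le h$, because $h\le h_0$ and $\beta\ge\beta_0>1$. For either chart, $\xi\in[-h,h]^{d-1}$ and $|v|\le w$,

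$$f(\Psi(\xi,v+\tau))\ge\varphi(u+v+h^\beta),\qquad f(\Psi(\xi,v-\tau))\le\varphi(u+v-h^\beta).$$

Therefore (4) and (7) imply (1), and the two anchors are tied.

Moreover $L(s+s')\ge G(x)-G(y)-C/n$. If the constant in the theorem is large enough, then (2) holds with $b=\beta$, and $\tilde G(z)>\tilde G(z')$. Thus $(z,z')$ is a fine pair of grade at most $\beta$.

It could be discarded only if previously accepted pairs formed a directed path from $z'$ to $z$. All those pairs are coarse or have grade at most $\beta$. Lemma A4 would then give $\tilde G(z')\ge\tilde G(z)$, which is false. So $(z,z')\in\mathcal P$ and $g(x)>g(y)$. ∎

### C. Proof of Corollary 4

Work on the event of Theorem 3. Assume also $\zeta\le n^{-1/3}$, which by DKW fails with probability at most $1/n$. We first show that, for $|u'-u|\le Cn^{-1/3}$,

$$\Delta_n(u')\le2^\beta\big(\Delta_n(u)+|u'-u|\big).\tag{8}$$

Let $(h,w)$ attain $\Delta_n(u)$. Let $h'$ be the least power of two with $h'^\beta\ge h^\beta+|u'-u|$. Then $h\le h'\le\max(2h,Cn^{-1/(3\beta)})\le h_0$. Replacing $(u,h)$ by $(u',h')$ does not decrease the left side of (4) or increase its right side. This proves (8).

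By Lemma 1, we can take $u_\pm=u\pm C\zeta$ with $F(u_+)>\alpha+\zeta$ and $F(u_-)<\alpha-\zeta$. If $G(\eta)\ge u_++C\Delta_n(u_+)$, Theorem 3 gives $r(\eta)\ge F_n(u_+)>\alpha$. If $G(\eta)\le u_--C\Delta_n(u_-)$, it gives $r(\eta)\le F_n(u_-)+1/n\le\alpha$. With (8),

$$\{G\ge u+C\delta\}\subset A_\alpha\subset\{G\ge u-C\delta\}.$$

If $G(\eta)=u$, Theorem 3 similarly gives

$$F_n(u-C\Delta_n(u))\le r(\eta)\le F_n(u+C\Delta_n(u))+1/n.$$

Lemma 1 turns the last two displays into the claim. ∎

### D. Proof of Theorem 5

**Upper bound.** The hypothesis of Theorem 3 holds uniformly over the class for large $n$. By Corollary 4 it suffices to show $\Delta_n(u)\le Ct_n^\theta$. The exceptional event contributes $O(1/n)$, since $A_\alpha$ is a nonempty subset of $X$.

If $\gamma\ge1/2$, take $w=h$. At least half of each $J$ is at distance at least $h/(2K)$ from $0$. So for small $h$ the left side of (4) is at least $ch^{\beta+\gamma-1}$. Then (4) holds once $h^{2\beta+2\gamma+d-2}\ge Ct_n$.

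If $\gamma<1/2$, take $w\in(h^\beta/2,h^\beta]$. The left side of (4) is at least $h^{\beta\gamma}/L$. Then (4) holds once $h^{(2\gamma+1)\beta+d-1}\ge Ct_n$.

In both cases the least such power of two $h$ defines a scale, and $1/n\le h^\beta\le Ct_n^\theta$.

**Lower bound.** Let $G_0$ be a smooth radial function, constant far from $X$, such that $B=\{G_0\ge-3\}$ is a ball in $X$ and $\max G_0>3$. Take it nonincreasing in the radius, with nonzero gradient on $\{|G_0|\le3\}$, and with $\mu\{-3\le G_0<0\}=\alpha\mu(B)$. For $|u|\le1$ and $0\le a\le1/L$, put

$$\varphi(v)=c_*+\psi_\gamma(v-u)/L+a\mathbf 1_{\{v\ge u\}},\qquad f_0=\varphi(\min(G_0,3))\ \text{ on }B,\tag{9}$$

with $f_0=0$ off $B$ and $c_*$ chosen so that $f_0$ is a density. For large $L$, $f_0$ is uniformly close to the uniform density on $B$. The intermediate value theorem then gives $u$ with $F(u)=\alpha$, so $f_0\in\mathcal F_\alpha(\beta,\gamma)$. In this proof $a=0$.

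We perturb $f_0$ by maps that preserve volume. Choose $m\asymp h^{1-d}$ disjoint balls $B_j=B(y_j,h)$ centered on the sphere $\{G_0=u\}$. Let

$$V=(-\partial_d\chi,0,\dots,0,\partial_1\chi),$$

where $\chi$ is smooth, supported in the open unit ball, and equal to the first coordinate on $B(0,1/2)$. This field is divergence-free. Let $\sigma=\lambda h^\beta$, with $\lambda>0$ small.

Take the flow of $V$ for time $\sigma/h$. Transplant it to $B_j$ by a similarity that sends the last axis to the inward normal at $y_j$. The resulting map $T_j$ preserves volume and is the identity off $B_j$. On $B(y_j,h/4)$ it is a translation by $\sigma$ along that normal.

For $\omega\in\{0,1\}^m$, let $T_\omega$ be the composition of the $T_j$ with $\omega_j=1$. Set

$$G_\omega=G_0\circ T_\omega,\qquad f_\omega=f_0\circ T_\omega,\qquad U_\omega=\{G_\omega\ge u\}.$$

Derivatives of $G_\omega-G_0$ of order $i$ are $O(\lambda h^{\beta-i})$, so $G_\omega-G_0\in\mathcal H(\beta,C\lambda)$. The link and the function $F$ are unchanged. Hence $f_\omega\in\mathcal F_\alpha(\beta,\gamma)$ for large $L$ and small $\lambda$, and its minimum volume set is $U_\omega$.

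Suppose $\omega_j=1$ and $\omega_j'=0$. The point at distance $\sigma$ from $y_j$ along the outward normal lies in $U_\omega$, and is at distance $\sigma$ from $U_{\omega'}$. On $B(y_j,h/4)$ the two sets differ by a translation. Therefore

$$d_H(U_\omega,U_{\omega'})\ge\sigma,\qquad \mu\big((U_\omega\triangle U_{\omega'})\cap B_j\big)\ge c\sigma h^{d-1}.\tag{10}$$

Suppose further that $\omega,\omega'$ differ only at $j$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the laws of the two samples satisfy, in either order,

$$\mathrm{KL}\le Cnh^{d-1}\int_{|v|\le Ch}\big[\varphi(u+v+C\sigma)-\varphi(u+v-C\sigma)\big]^2dv.\tag{11}$$

For $\gamma>0$, splitting at $|v|=2C\sigma$ bounds the integral by a constant times

$$\sigma^{2\gamma+1}+\sigma^2\int_\sigma^{Ch}v^{2\gamma-2}\,dv.$$

This is $O(\sigma^2h^{2\gamma-1})$ for $\gamma>1/2$, $O(\sigma^2\log(1/\sigma))$ for $\gamma=1/2$, and $O(\sigma^{2\gamma+1})$ for $\gamma<1/2$. For $\gamma=0$ the integral in (11) is $O(\sigma+\sigma^2h)=O(\sigma)$.

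Take $h^\beta=t_n^\theta$ if $\gamma\ne1/2$, and $h^\beta=n^{-\theta}$ if $\gamma=1/2$. For small $\lambda$ and large $n$, (11) is then at most $\frac1{16}\log m$.

We use Fano's method in the following form [20, Theorem 2.5]. If $m+1$ hypotheses have targets at mutual distance at least $\sigma$, and each has divergence at most $\frac1{16}\log m$ from the first, then for large $m$ the minimax risk is at least $c\sigma$. Apply this to $\omega=0$ and the $m$ unit vectors. ∎

### E. Proof of Theorem 6

**Upper bound.** Work on the event of Theorem 3. Write $U_{1-\alpha}=U=\{G\ge u\}$, and set

$$v_-=\inf_AG,\qquad v_+=\sup_{X\setminus A}G,\qquad D=v_+-v_-.$$

Since $\mu(A)=\mu(U)$, we have $v_-\le u\le v_+$ and $A\triangle U\subset\{v_-\le G\le v_+\}$. If $D=0$ the gap is zero, so assume $D>0$.

For $x\in X\setminus A$ and $y\in A$ we have $g(x)\le g(y)$. Letting $G(x)\to v_+$ and $G(y)\to v_-$ in Theorem 3 gives

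$$D\le C_3\Delta_n(v)\quad\text{for all }v\in(v_-,v_+)\cap[-3/2,3/2].\tag{12}$$

The bound of Appendix D for $\gamma=1$ holds at every such $v$. Hence $D\le Ct_n^{\beta/(2\beta+d)}$, and in particular $[v_-,v_+]\subset[-3/2,3/2]$. By Lemma 1,

$$\mathcal E_\alpha(g)=\int(\mathbf 1_U-\mathbf 1_A)(f-\varphi(u))\,d\mu\le CD\,[\varphi(v_+)-\varphi(v_-)].\tag{13}$$

For an $L$-Lipschitz link this is at most $CD^2$, which proves the last assertion of the theorem.

For a general link, (13) already suffices if $D\le C_4t_n^{\beta/(\beta+d-1)}$. Otherwise let $h$ be the largest power of two with $C_3h^\beta<D$, and take a power of two $w\in(h^\beta/4,h^\beta/2]$. If $C_4$ is large enough, $(h,w)$ is a scale and $h^\beta\ge1/n$. By (12) it resolves no $v\in(v_-,v_+)$. Failure of (4) and monotonicity give

$$\varphi(v+h^\beta/2)-\varphi(v-h^\beta/2)\le4\varepsilon(h,w)\quad\text{for all }v\in(v_-,v_+).$$

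Boundedly many of the intervals $[v-h^\beta/2,v+h^\beta/2]$ cover $[v_-,v_+]$. So (13) yields

$$\mathcal E_\alpha(g)\le CD\,\varepsilon(h,w)\le C\,t_n^{1/2}D^{(\beta-d+1)/(2\beta)}.$$

If $\beta\ge d-1$, the upper bound on $D$ gives $Ct_n^{(3\beta+1)/(4\beta+2d)}$. If $\beta<d-1$, the lower bound on $D$ gives $Ct_n^{\beta/(\beta+d-1)}$. The exceptional event contributes at most $1/n$.

**Lower bound.** Use the family $f_\omega$ of Appendix D with $\gamma=1$ and a jump $a>0$ in (9). All the sets $U_\omega$ have the same volume. So the set $A$ derived from any ranker is a function of the sample that does not depend on $\omega$. Subtracting the midpoint of the jump from $f_\omega$ gives

$$\mathcal E_\alpha(g)\ge\frac a2\,\mu(A\triangle U_\omega).$$

The right side of (11) is now at most $Cnh^{d-1}(a^2\sigma+\sigma^2h)$. It is at most $1/2$, for small $\lambda$, under either of the choices

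$$a=1/L,\quad h=n^{-1/(\beta+d-1)},\qquad\text{or}\qquad a=h^{(\beta+1)/2},\quad h=n^{-1/(2\beta+d)}.$$

By Pinsker's inequality, the sample laws for $\omega,\omega'$ differing only at $j$ are then within total variation $1/2$. By (10) and the triangle inequality,

$$E_\omega\,\mu\big((A\triangle U_\omega)\cap B_j\big)+E_{\omega'}\,\mu\big((A\triangle U_{\omega'})\cap B_j\big)\ge c\sigma h^{d-1}.$$

Sum over $j$ and average over $\omega$, as in Assouad's lemma [20]. This gives $\max_\omega E_\omega\mathcal E_\alpha(g)\ge ca\sigma$. The two choices yield $cn^{-\beta/(\beta+d-1)}$ and $cn^{-(3\beta+1)/(4\beta+2d)}$, and the larger of these is $cn^{-\vartheta}$. ∎
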